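# Exact Maximum Flows in Undirected Uncapacitated Graphs with Polylogarithmic Depth and $\tilde O(mF^{1.38})$ Work

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that an exact maximum $st$-flow and a minimum $st$-cut of an undirected uncapacitated graph can be found by a randomized parallel algorithm with polylogarithmic depth and $\tilde O(mF^{\omega-1})$ work. Here $F$ is the flow value and $\omega<2.38$ is an exponent for matrix multiplication. To our knowledge, earlier exact algorithms either have depth polynomial in $F$ or $n$, or operate on matrices as large as the whole graph, at a cost of $\tilde O(m^\omega)$ work on sparse inputs.

The main step is a reduction. With nearly linear work and polylogarithmic depth, it turns the problem into polylogarithmically many flow problems of nearly linear size and treewidth $\tilde O(F)$. The reduction enforces capacities exactly on edges that have carried substantial flow, and only approximately elsewhere. A random shortcutting procedure keeps the exactly treated part of the graph narrow. We solve the narrow instances by elimination over a finite field.

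For integer capacities we obtain polylogarithmic depth and $\tilde O(mF+nF^\omega)$ work.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**Keywords:** Maximum flow, minimum cut, parallel algorithms, treewidth

## 1. INTRODUCTION

Numerical methods find approximately maximum flows in undirected graphs in few iterations. Getting from there to an exact answer is expensive. Lee, Rao and Srivastava [LRS13], following Christiano et al. [CKM+11], obtained a $(1-\epsilon)$-approximation by rerouting the overflow on congested edges $O(\frac1\epsilon\sqrt{m/F})$ times. They then found the missing $\epsilon F$ units by augmenting paths, for a total time of $\tilde O(m^{5/4}F^{1/4})$. Later work replaced the factor $\sqrt{m/F}$ by a polylogarithm, but the tradeoff between the two stages remains. Better accuracy costs more iterations, and worse accuracy leaves more paths to find.

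Sequential algorithms now avoid this tradeoff altogether [CKL+22, NL26]. It is still present in parallel computation, where the known bounds for exact flows in undirected uncapacitated graphs are as follows.

| Method | Work | Depth |
|---|---|---|
| Approximation with $\epsilon<1/F$, then rounding [She17, AKL+24, Coh95] | $\tilde O(mF)$ | $\tilde O(F)$ |
| Interior point method [BGJV25] | $\tilde O(m+n^{3/2})$ | $\tilde O(\sqrt n)$ |
| Reduction to matching [KUW86, MVV87, San08] | $\tilde O(m^\omega)$ | polylog |
| **This paper (Theorem 5)** | $\tilde O(\min\{mF^{\omega-1},\ m+nF^\omega\})$ | **polylog** |

Thus polylogarithmic depth can be had with an overhead that depends on the flow value rather than on the size of the graph. On a sparse graph with $F=n^{0.1}$, the work falls from about $n^{2.37}$ to about $n^{1.14}$. If $\omega=2$, our work bound is that of Ford and Fulkerson's algorithm, up to logarithmic factors.

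Our algorithm also concentrates on congested edges. It keeps a feasible flow $f$ and a set of *exposed* edges, which includes every edge that $f$ fills more than halfway. It finds a flow $g$ of the full value $F$ which obeys the capacities of the exposed edges but may overload the others by a polylogarithmic factor. It then moves $f$ a $1/\mathrm{polylog}$ fraction of the way toward $g$, exposes the edges on which $g$ was large, and repeats. The spare capacity on unexposed edges keeps $f$ feasible, and the missing flow value shrinks geometrically.

The difficulty is that finding $g$ is itself an exact flow problem. The exposed edges may make up most of the graph, and even two long paths can together form an expander. We show that $g$ can be chosen so that the exposed edges, along with a coarse model of the rest, always form a graph of treewidth $\tilde O(F)$. The reason is that a path which spends a long time in a well-connected area can be dispersed over that area, and then most of it need not be exposed.

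This reduction (Theorem 3) is our main contribution, and it costs only $\tilde O(m)$ work. The factor $F^{\omega-1}$ comes entirely from solving the narrow instances (Theorem 4). The total work is therefore not nearly linear when $F$ is polynomially large, and for $F=\Theta(m)$ we only match the earlier bound.

### 1.1 Related Work

Hierarchies of cuts that predict congestion are due to Räcke [Räc02], and were constructed in nearly linear time in [RST14]. Sherman [She13] used such cuts as preconditioners. Agarwal et al. [AKL+24] parallelized both steps, and their result is our main subroutine. Haeupler et al. [HJL+25] give parallel approximations with costs and vertex capacities, and describe the barriers facing exact algorithms. Strongly polynomial parallel algorithms are studied in [KP26].

Several of our ingredients are classical. The averaging step is that of Frank and Wolfe [FW56]. Karger and Levine [KL02] exploited the fact that the unused part of a residual graph is still undirected. Splitting a set along cuts that are small compared with its boundary goes back to [Räc02].

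Marx, O'Sullivan and Razgon [MOR13] proved a different treewidth reduction. It preserves all minimal separators up to a given size, and its width is exponential in that size. Flows in graphs of constant treewidth were treated in [HKNR98], and sequential algebraic algorithms with polynomial dependence on the width appear in [FLP+18]. Our solver for narrow graphs combines nested dissection [PR93, MS06] with the redundant-element method of Karp, Upfal and Wigderson [KUW86]. Efficient use of processors in parallel matching was developed in [GP88, San08].

## 2. PRELIMINARIES AND NOTATION

### 2.1 Cuts and Flows

The input is a connected undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges and terminals $s\ne t$. Parallel edges are allowed and loops are not. We work on a randomized PRAM. The notation $\tilde O$ hides powers of $\log m$, and *with high probability* means with probability $1-m^{-c}$ for any desired constant $c$.

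We write $\partial A$ for the set of edges with exactly one end in $A$. A *flow* assigns a real number to each edge, relative to a fixed orientation. It *routes* the demand $d$ if its net outflow at each vertex $v$ is $d(v)$, and we write $d(A)=\sum_{v\in A}d(v)$. A flow is *feasible* if $\|f\|_\infty\le1$. From now on $F^*$ is the maximum value of a feasible $st$-flow, and $F$ is a target value.

An integral flow routing $d$ yields $\|d\|_1/2$ walks that together route $d$ and use each edge $e$ at most $|f(e)|$ times. To find them, pair incoming with outgoing units at each vertex, apply list ranking, and discard closed walks. A walk is made simple by always continuing from the last occurrence of the current vertex, which can be done by pointer doubling. Both operations have polylogarithmic depth, and their work is nearly linear in $\|f\|_1$ and the size of the graph.

We also use Cohen's rounding procedure, which removes one binary digit at a time along Euler tours.

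**FACT 1 (ROUNDING [Coh95]).** *Let $f$ be a flow whose entries have polylogarithmically many binary digits. With nearly linear work and polylogarithmic depth, each $f(e)$ can be rounded up or down to an integer so that the following holds. If $f$ routes an integer demand, the result routes the same demand. If $f$ is an $st$-flow, the result is an $st$-flow of at least the same value.*

### 2.2 Decompositions and Approximate Routing

A *decomposition* of a graph is a laminar family of nonempty vertex sets, containing the whole vertex set, in which every non-leaf set is the union of its children. We view it as a rooted tree whose root has *level* $0$. It is *complete* if its leaves are singletons. The *width* of a non-leaf set $A$ is

$$w(A)=\sum_{B\text{ a child of }A}|\partial B|,$$

and the width of the decomposition is the largest $w(A)$.

A complete decomposition of width $\tau$ shows that the treewidth is at most $\tau$. As the bag of $A$, take the vertices of each child $B$ that are incident to $\partial B$.

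**THEOREM 1 (APPROXIMATE ROUTING [AKL+24], building on [RST14, She13]).** *There are $\alpha,h\le\log^{O(1)}m$, with $\alpha$ a power of two, such that the following holds with high probability. For a graph of size $O(m)$, one can compute a complete decomposition $\mathcal T$ of height at most $h$. Given an integer $1\le k\le\mathrm{poly}(m)$ and an integer demand $d$ with*

$$|d(A)|\le k\,|\partial A|\qquad\text{for all }A\in\mathcal T,$$

*one can compute an integral flow $f$ routing $d$ with $\|f\|_\infty\le\alpha k$. Both computations have nearly linear work and polylogarithmic depth.*

We call $\mathcal T$ a *routing tree* and its sets *clusters*. Its width may be large.

The cited algorithms return fractional flows. To make them integral, keep $O(\log m)$ digits, repair conservation along a spanning forest, and apply Fact 1. This adds $O(1)$ to the congestion.

We will apply the theorem to many disjoint, possibly disconnected graphs at once. Join all their components by bridges, pad with pendant edges to $\Theta(m)$ vertices, and restrict the resulting clusters to each component. Restriction does not enlarge boundaries, and the bridges carry no flow. The components of each graph then become the children of its root.

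### 2.3 Parallel Linear Algebra

Fix $\omega\ge2$ such that $w\times w$ matrices can be multiplied with $O(w^\omega)$ work and polylogarithmic depth. One may take $\omega=2.372$. We compute in $\mathbf F_q$, where the prime $q$ is a sufficiently large polynomial in $m$.

**THEOREM 2 (KALTOFEN–PAN [KP91]).** *Let a matrix over $\mathbf F_q$ have at most $w=\tilde O(m)$ rows and columns. Its rank, a basis of its kernel, and its inverse when there is one, can be computed with high probability using $\tilde O(w^\omega)$ work and polylogarithmic depth.*

A basis of the image is obtained by two kernel computations.

## 3. THE FLOW ALGORITHM

This section reduces the search for a flow of integer value $F$, where $1\le F\le2m$, to instances of width $\tilde O(F)$.

Attach a new source $s'$ to $s$ and a new sink $t'$ to $t$, each by $F$ parallel edges, and call the result $G^+$. The algorithm maintains a decomposition $\mathcal D$ of $G^+$, whose leaves we call *parts*. It also maintains a set $K$ of *exposed* edges, which contains every edge between different parts and may contain edges inside parts.

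Let $b(S)$ be the number of ends of exposed edges that lie in $S$. For a part $P$, let $G_P$ be the graph on $P$ formed by the unexposed edges, and write $\partial_P$ for boundaries in $G_P$. For $S\subseteq P$ we have

$$|\partial S|\le b(S)+|\partial_PS|.\tag{1}$$

**Splitting the parts.** Let $\Lambda\ge2$ be a polylogarithmic parameter, fixed below. For a part $P$, compute a routing tree $\mathcal T_P$ of $G_P$. Give each leaf $v$ the weight $b(v)$, and let the *centre* be a weighted centroid of the tree.

Each tree edge divides $P$ in two, and we call the side away from the centre a *branch*. The branches form a laminar family, and each is a cluster or the complement of one. Every branch $A$ has $b(A)\le b(P)/2$, and every vertex lies in at most $2h$ branches.

A branch $A$ is *sparse* if $4|\partial_PA|<b(A)$. The part is *settled* if the union $S$ of its sparse branches has $b(S)\le b(P)/\Lambda$. To *split* an unsettled part, give it as children its maximal sparse branches and the remainder, if that is nonempty. Then expose the edges between these children.

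**LEMMA 1 (SPLITTING).** *Suppose $b(P)\le\beta$ for all parts. After $O(\Lambda\log m)$ passes, each splitting all unsettled parts, every part is settled and still has $b(P)\le\beta$. Every set that was split has width at most $3\beta/2$.*

PROOF. After $P$ is split, the new value of $b$ on a maximal sparse branch $A$ is

$$b(A)+|\partial_PA|\le\tfrac54b(A)\le\tfrac58b(P).$$

On the remainder it is at most

$$b(P)-b(S)+\tfrac14b(S)\le\Big(1-\frac3{4\Lambda}\Big)b(P).$$

So $b$ falls by a factor of at least $1-\frac{3}{4\Lambda}$ from a part to each of its children. It is an integer of size $O(m)$, and a part with $b=0$ is settled. This bounds the number of passes.

A split exposes at most $b(P)/4$ edges, so (1) gives $w(P)\le\frac32b(P)$. □

**The model graph.** When all parts are settled, we build a graph $H$ as follows. In each $\mathcal T_P$, contract every tree edge whose branch is not sparse. Replace the tree edge of each sparse branch $A$ by $|\partial_PA|$ parallel edges. Call the result the *gadget* of $P$, and call the node containing the centre its *hub*.

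Let $\pi(v)$ be the node containing the leaf $v$. A vertex that lies in no sparse branch is mapped to the hub. The graph $H$ consists of the gadgets and an edge $\pi(u)\pi(v)$ for each exposed edge $uv$, with loops dropped. The sets $\{s'\}$ and $\{t'\}$ will always be parts, and we use the same names for their nodes.

**LEMMA 2 (THE MODEL).** *Suppose all parts are settled and satisfy $b(P)\le\beta$.*

*(a) The preimage under $\pi$ of an $s't'$-cut of $H$ is an $s't'$-cut of $G^+$ with no more edges.*

*(b) $H$ has $\tilde O(m)$ nodes and edges. It has a complete decomposition with $O(n)$ non-leaf sets and at most one more level than $\mathcal D$. Its width is at most the larger of $(h+1)\beta$ and the width of $\mathcal D$.*

*(c) Take $F$ edge-disjoint simple $s't'$-paths in $H$, and a part $P$ other than $\{s'\},\{t'\}$. For $v\in P$, let $d_P(v)$ be the net flow that the paths bring to $v$ on exposed edges. Then*

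$$\|d_P\|_1\le2F+b(P)/\Lambda\qquad\text{and}\qquad|d_P(A)|\le4|\partial_PA|\quad\text{for all }A\in\mathcal T_P.$$

PROOF. (a) An exposed edge is cut in $G^+$ exactly when it is cut in $H$. If an unexposed edge $e$ of $G_P$ is cut, then the tree path between its ends contains the tree edge of a sparse branch $A$ whose two nodes are on different sides. We have $e\in\partial_PA$, and the cut in $H$ pays $|\partial_PA|$ for that tree edge.

(b) The gadget of $P$ has at most $2|P|$ nodes. It has at most $\sum_Ab(A)/4\le hb(P)/2$ edges, where the sum is over branches. So the degrees in $H$ of its nodes sum to at most $(h+1)b(P)$.

Replace each set of $\mathcal D$ by the nodes of the gadgets of its parts, and add all singletons. The boundaries of the old sets do not change, because edges between parts are exposed. A laminar family on $n+2$ vertices has $O(n)$ sets.

(c) Each simple path uses at most two edges at the hub. All other ends of exposed edges in $P$ lie in sparse branches, so there are at most $b(P)/\Lambda$ of them. This proves the first bound.

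Conservation on the gadget gives $d_P(P)=0$, so it suffices to prove the second bound for branches. If $A$ is sparse, conservation on the nodes beyond its tree edge gives $|d_P(A)|\le|\partial_PA|$. Otherwise $|d_P(A)|\le b(A)\le4|\partial_PA|$. □

**Spreading the flow.** By Theorem 1, the demand $d_P$ can be routed in $G_P$ with congestion $4\alpha$. We need a routing whose heavily used edges can be exposed without increasing the width by much. For a member $A$ of a laminar family, let $Q_A$ denote $A$ minus the union of its children.

**LEMMA 3 (SPREADING).** *There is an integer $2\le\sigma\le\log^{O(1)}m$ with the following property. Let $\Gamma$ be a graph of size $O(m)$ on a vertex set $P$, with routing tree $\mathcal T$. Let $d$ be an integer demand with $\|d\|_1\le2N$ and $|d(A)|\le4|\partial A|$ for all $A\in\mathcal T$, where boundaries are taken in $\Gamma$. With high probability, the procedure* Spread *finds a flow $g$ routing $d$, a set $X$ of edges, and a family $\mathcal O\subseteq\mathcal T$ containing $P$, such that:*

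*(i) $|g(e)|\le8\alpha$ for all $e$, and $|g(e)|\le1/2$ for $e\notin X$;*

*(ii) $\partial A\subseteq X$ for all $A\in\mathcal O$;*

*(iii) for each $A\in\mathcal O$, the boundary sizes of its children in $\mathcal O$ sum to at most $\sigma N$, and at most $\sigma N$ ends of edges of $X$ lie in $Q_A$.*

*The entries of $g$ have $O(\log m)$ binary digits. The work is nearly linear in the size of $\Gamma$, and the depth is polylogarithmic.*

The set $X$ may be very large, since (iii) bounds it only locally. We prove the lemma after analyzing the algorithm. Set

$$\gamma=\frac1{16\alpha},\qquad R=\lceil16\alpha\ln(2F)\rceil,\qquad\Lambda=\sigma R.$$

> **Algorithm Flow**
>
> Input: graph $G$, terminals $s,t$, target value $F$.
>
> Start with $f=0$ and the three parts $\{s'\},V,\{t'\}$. Let $K$ consist of the $2F$ new edges. Repeat $R$ times:
>
> 1. Split parts until all are settled, and build $H$.
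> 2. Find an integral feasible $s't'$-flow of value $F$ in $H$, and extract $F$ edge-disjoint simple paths. If there is no such flow, stop and report $F^*<F$.
> 3. For each part $P$ other than $\{s'\},\{t'\}$, run Spread on $G_P$ and $d_P$. Let $g$ equal the resulting flows on unexposed edges, and the flow of the paths on exposed edges.
> 4. For each such part, expose $X$. Add the sets $A\in\mathcal O$ and the nonempty sets $Q_A$ to $\mathcal D$.
> 5. Set $f\leftarrow(1-\gamma)f+\gamma g$.
>
> Round $f$ by Fact 1, and output its restriction to $G$.

**THEOREM 3.** *With high probability,* Flow *either outputs an integral feasible $st$-flow of value $F$ or correctly reports that none exists. Step 2 is executed at most $R=\log^{O(1)}m$ times. Each time, $H$ has $\tilde O(m)$ nodes and edges, and comes with a complete decomposition of width $\tilde O(F)$, polylogarithmic height and $O(n)$ non-leaf sets. Apart from finding the flows in $H$, the algorithm uses $\tilde O(m)$ work and polylogarithmic depth.*

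PROOF. Suppose the algorithm stops in Step 2. Then $H$ has a cut with fewer than $F$ edges, and by Lemma 2(a) so does $G^+$. This cut cannot separate $s'$ from $s$ or $t$ from $t'$. Hence $F^*<F$.

Otherwise, we claim that after every round

$$|f(e)|\le1\ \text{ for }e\in K,\qquad|f(e)|\le\tfrac12\ \text{ for }e\notin K.\tag{2}$$

Step 1 only enlarges $K$, so it preserves (2). For the update in Step 5 there are three cases.

- If $e$ was exposed before Step 4, both $|f(e)|$ and $|g(e)|$ are at most $1$.
- If $e$ is exposed in Step 4, the new value has magnitude at most $\frac12+8\alpha\gamma=1$.
- If $e$ remains unexposed, both $|f(e)|$ and $|g(e)|$ are at most $\frac12$.

This proves (2). Each $g$ is an $s't'$-flow of value $F$, so the final $f$ has value

$$F\big(1-(1-\gamma)^R\big)\ge F-\tfrac12.$$

Its entries have polylogarithmically many binary digits, since $\gamma$ is a power of two. Rounding therefore gives an integral feasible flow of value $F$.

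We next bound the width. By Lemma 3(ii), all edges between the new parts $Q_A$ are exposed, as required. Let $\beta_r$ be the largest $b(P)$ after round $r$, so that $\beta_0=2F$. Step 1 does not increase this maximum. By Lemma 2(c), Spread can be applied with $N=F+b(P)/\Lambda$. Lemma 3(iii) then gives

$$\beta_{r+1}\le\beta_r+\sigma\Big(F+\frac{\beta_r}\Lambda\Big)=\Big(1+\frac1R\Big)\beta_r+\sigma F.$$

Hence for all $r\le R$,

$$\beta_r\le e\,(2F+R\sigma F)\le6\Lambda F.\tag{3}$$

A set receives its children only once, and its width never changes afterwards. The root has width $4F$. A set split in Step 1 has width at most $9\Lambda F$, by Lemma 1 and (3).

A set $A$ that receives children in Step 4 gets its children in $\mathcal O$ together with $Q_A$. Since $\partial_PQ_A\subseteq X$, inequality (1) and Lemma 3(iii) give

$$w(A)\le b(P)+2\sigma N=O(\Lambda F).$$

Each round adds $O(\Lambda\log m+h)$ levels. Lemma 2(b) now gives the stated decomposition of $H$.

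Finally, the algorithm makes polylogarithmically many passes over the parts. The parts are disjoint, so each pass has $\tilde O(m)$ work and polylogarithmic depth. A union bound covers all the randomized subroutines. □

It remains to describe Spread. It follows many copies of a routing of $d$ and replaces long stretches of them by *jumps*. The jumps begin and end at random places, so together they can be routed with little congestion.

PROOF OF LEMMA 3. Let $k=\Theta(\log m)$ be a sufficiently large power of two, and put

$$\mu=2\alpha k,\qquad p=\frac1{16\alpha^2},\qquad L=\frac{2k}p.$$

Route $d$ integrally with congestion $4\alpha$, break the flow into at most $N$ walks, and take $\mu$ copies of each. Every edge is traversed at most $4\alpha\mu$ times. *Mark* each traversal independently with probability $p$.

The expected number of marked traversals of $\partial A$ is at most $4\alpha\mu p|\partial A|=k|\partial A|/2$. By a Chernoff bound, with high probability

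$$\text{for every }A\in\mathcal T,\text{ at most }k|\partial A|\text{ traversals of }\partial A\text{ are marked.}\tag{4}$$

*The procedure.* A walk will be a sequence of *steps*, each of which is a traversal or a jump from one vertex to another. A step *crosses* $A$ if exactly one of its ends is in $A$. Let $\mathrm{cr}(A)$ be the current number of steps, over all walks, that cross $A$.

A traversal has *level* $i$ if the smallest cluster containing both of its ends has level $i-1$. Such a traversal crosses no cluster of level less than $i$. It crosses every cluster of level at least $i$ that contains one of its ends.

Start with $\mathcal O=\{P\}$, and run stages $i=1,\dots,h$. The *regions of stage $i$* are the sets $Q_A$, $A\in\mathcal O$, at the start of that stage. At that time $\mathcal O$ contains only clusters of level less than $i$. So each traversal of level $i$, and each cluster of level $i$, lies within one region. Stage $i$ has two phases.

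1. Scan each walk from its beginning. On reaching a marked traversal $x$ of level $i$, let $y$ be the last marked traversal of level $i$ on this walk that lies in the same region (possibly $y=x$). Replace all steps from $x$ to $y$ inclusive by one jump from the start of $x$ to the end of $y$. Resume the scan after $y$. The new jump is said to have level $i$.
2. Add to $\mathcal O$ every cluster $A$ of level $i$ with $\mathrm{cr}(A)>k|\partial A|$.

At the end, let $X$ consist of the edges of the surviving traversals and the boundaries of the clusters in $\mathcal O$. This gives (ii).

*Routing the jumps.* We claim that at most $k|\partial A|$ of the final jumps cross any cluster $A$. This is trivial for $A=P$.

If a jump crosses $A$, so did one of the steps it replaced. Hence $\mathrm{cr}(A)$ never increases, which proves the claim for $A\notin\mathcal O$.

Now let $A\in\mathcal O$ have level $j\ge1$. A jump of level greater than $j$ has both ends in one region of a stage after $A$ was added, so it does not cross $A$. Consider a jump of level $i\le j$ that crosses $A$. Its end in $A$ is an end of one of the marked traversals $x,y$ that defined it. That traversal has level $i\le j$, so it crosses $A$. Different jumps are defined by different traversals, and the claim follows from (4).

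By Theorem 1, the total demand of the jumps can be routed with congestion $\alpha k=\mu/2$. Add this routing to the flow of the surviving traversals, and divide by $\mu$. The result $g$ routes $d$. It has magnitude at most $4\alpha+\frac12$ everywhere, and at most $\frac12$ outside $X$. This gives (i).

*Few traversals survive in a region.* Fix a stage $i$, and condition on the marks of lower levels. These determine the walks and regions at the start of the stage. Fix a walk and a region $Q$, and call a traversal *relevant* if it lies on this walk, has level $i$ and lies in $Q$. Condition also on the marks of all traversals that are not relevant.

Imagine running the scan with no relevant traversal marked. It would visit a fixed sequence of relevant traversals, and the true scan agrees with it until the first marked member of that sequence. With probability at least $1-(1-p)^{L/2}$, at most $L/2$ relevant traversals are kept before this happens or the walk ends.

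Any relevant traversals kept afterwards follow the last marked relevant traversal of the walk. With probability at least $1-(1-p)^{L/2}$, there are at most $L/2$ of these. The walk also gains at most one jump in $Q$.

Since $(1-p)^{L/2}\le e^{-k}$, a union bound shows that with high probability, for every $i$,

$$\text{after stage }i,\text{ each region of stage }i\text{ contains at most }N\mu(L+1)\text{ steps of level }i.\tag{5}$$

*Counting.* Put $U=hN\mu(L+1)$. A step of level $j$ has both ends in one region of stage $j$, and each region of a later stage lies inside a single region of stage $j$. Summing (5) over $j\le i$, we find that after stage $i$,

$$\text{at most }U\text{ steps of level at most }i\text{ have an end in any given region of stage }i.\tag{6}$$

In the second phase of stage $i$, every step that crosses a cluster of level $i$ has level at most $i$, and it crosses at most two such clusters. A cluster is added only if $|\partial A|\le\mathrm{cr}(A)$. By (6), the clusters added within one region during one stage have total boundary size at most $2U$.

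It follows that each $A\in\mathcal O$ has $|\partial A|\le2U$. In each stage, its new children are added within the single region belonging to $A$. So its children have total boundary size at most $2hU$, and $|\partial Q_A|\le(2h+2)U$.

An edge of $X$ with both ends in $Q_A$ crosses no member of $\mathcal O$, so it belongs to a surviving traversal. There are at most $U$ such edges, by (6) with $i=h$. Thus at most $(2h+4)U$ ends of edges of $X$ lie in $Q_A$. This gives (iii), with

$$\sigma=(2h+4)h\mu(L+1).$$

*Cost.* The walks have total length at most $4\alpha\mu|E(\Gamma)|$. In each stage, sorting finds the last marked traversal for every walk and region. This gives each step a successor in the scan, and pointer doubling finds the steps that the scan reaches. The regions and the counts $\mathrm{cr}(A)$ are computed by sorting and prefix sums. There are $h$ stages, so the work is nearly linear and the depth is polylogarithmic. □

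REMARK 1. *Splitting is needed for (3). Without it we would only know $\|d_P\|_1\le b(P)$, and our bound on the width would be multiplied by about $\sigma$ in every round. In a settled part, almost all exposed edges meet at the hub, and a simple path passes through the hub at most once.*

## 4. THE ALGORITHM FOR NARROW GRAPHS

We now implement Step 2. We encode flows by a random matrix and eliminate its columns from the leaves of the decomposition upward. A flow is then recovered from the root downward, using the following lemma at each set. An empty matrix counts as nonsingular.

**LEMMA 4 (SELECTION).** *Suppose some columns of a nonsingular $w\times w$ matrix over $\mathbf F_q$, with $w=\tilde O(m)$, are written as sums $c_j=c_j^0+c_j^1$. With high probability, one can replace each of these columns by one of its two summands so that the matrix stays nonsingular. This takes $\tilde O(w^\omega)$ work and polylogarithmic depth.*

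**THEOREM 4.** *Let $H$ be an undirected uncapacitated graph with $\tilde O(m)$ nodes and edges, given with a complete decomposition of polylogarithmic height. For an integer demand $d$ summing to zero, one can with high probability find an integral feasible flow routing $d$, or determine that none exists. The depth is polylogarithmic and the work is*

$$\tilde O\Big(m+\sum_Aw(A)^\omega\Big).$$

*If the width is $\tau$ and there are $O(n)$ non-leaf sets, this is $\tilde O(\min\{m\tau^{\omega-1},\ m+n\tau^\omega\})$.*

PROOF. Make two copies of every edge, and assign each copy to one of its ends. Say that the edge $uv$ carries one unit toward $v$ if both copies go to $v$, and nothing if they go to different ends. Then the integral feasible flows routing $d$ are exactly those arising from assignments in which each $v$ receives

$$r_v=\deg(v)-d(v)$$

copies. We may assume $0\le r_v\le2\deg(v)$, since otherwise there is no solution. For the rest of the proof, $\partial A$ denotes the copies leaving $A$, and $E(A)$ the copies inside $A$.

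Let $M$ be the square matrix with $r_v$ rows for each node $v$ and a column for each copy. An entry is an independent uniform element of $\mathbf F_q$ if the copy is incident to the node, and zero otherwise. As a polynomial in these entries, $\det M$ is nonzero exactly when a valid assignment exists. By the Schwartz–Zippel lemma, it suffices to test whether $M$ is nonsingular and, if so, to find an assignment.

*The upward pass.* For each set $A$ we compute a matrix $M_A$ with columns $\partial A$. The invariant is that invertible row operations bring the rows of $M$ belonging to $A$, restricted to the columns $E(A)$ and $\partial A$, to the form

$$\begin{pmatrix}C&*\\0&M_A\end{pmatrix},\qquad C\text{ square and nonsingular.}\tag{7}$$

These rows vanish in all other columns. For a leaf $v$, we take $M_v$ to be its block of $M$.

For a non-leaf $A$, let $I_A$ be the set of copies joining different children. Stack the matrices of the children, padded with zeros, into a matrix $W_A$ with columns $I_A\cup\partial A$. Brackets will denote restriction to a set of columns.

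If $W_A[I_A]$ has dependent columns, then (7) for the children shows that the columns $E(A)$ of $M$ are dependent, and we stop. Otherwise let the rows of $Y$ be a basis of the left kernel of $W_A[I_A]$, and set

$$M_A=Y\,W_A[\partial A].$$

Completing $Y$ to an invertible matrix establishes (7) for $A$. If $M_A$ has more rows than columns, the rows of $M$ are dependent, and again we stop. In particular, every $W_A$ that we form has at most $2w(A)$ rows and columns. If we finish the root without stopping, then $M$ is nonsingular by (7).

*The downward pass.* For each $A$ we find the set $Z_A\subseteq\partial A$ of copies assigned to their end in $A$. The invariant is that $M_A[Z_A]$ is square and nonsingular. At the root, $Z_A$ is empty.

Given $Z_A$, the choice of $Y$ shows that $W_A[I_A\cup Z_A]$ is square and nonsingular. Each column in $Z_A$ is supported on the rows of one child. Each column in $I_A$ is the sum of two vectors, supported on the rows of the two children that it joins. Apply Lemma 4, and assign each copy in $I_A$ to the child whose summand is chosen.

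This defines $Z_B$ for every child $B$. The resulting nonsingular matrix is block diagonal with blocks $M_B[Z_B]$, so each block is square and nonsingular. At a leaf the invariant says that $|Z_v|=r_v$. Hence the assignment is valid.

*Cost.* Sets of the same level are handled in parallel, each with $\tilde O(w(A)^\omega)$ work. An edge leaves at most two sets of each level, so $\sum_Aw(A)=\tilde O(m)$. Both stated bounds follow. □

The counting argument in the next proof is that of [KUW86]. We implement each of its rounds with $O(\log w)$ matrix operations.

PROOF OF LEMMA 4. Suppose $u$ columns are still undecided, and call the $2u$ pairs $(j,a)$ *options*. A *choice* $B$ contains one option for each undecided column. Let $\delta_B$ be the determinant of the resulting matrix, and call $B$ *valid* if $\delta_B\ne0$. By multilinearity, a valid choice exists at the start.

For a set $S$ of options, let $\rho(S)$ be the largest value of $|B\cap S|$ over valid $B$. An option $o\notin S$ is *redundant* if no valid choice attaining $\rho(S)$ contains it. Equivalently, $\rho(S\cup\{o\})=\rho(S)$. A choice attaining $\rho(S)$ avoids all redundant options at once. We may therefore fix every column that has a redundant option to its other summand, and a valid choice will remain.

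Order the options at random, pick $i$ uniformly from $\{0,\dots,2u-1\}$, and let $S$ be the first $i$ options. Given $S$, the next option is uniform among the other $2u-i$. So the expected number of redundant options is

$$\frac1{2u}\sum_{i=0}^{2u-1}(2u-i)\Pr[\text{option }i+1\text{ does not increase }\rho].$$

In every order, $\rho$ rises from $0$ to $u$ in increments of zero or one, so exactly $u$ options fail to increase it. The expectation is therefore at least $(1+\dots+u)/(2u)\ge u/4$. After $O(\log m)$ rounds, all columns are decided with high probability.

It remains to find the redundant options. Choose independent uniform $x_o\in\mathbf F_q$. Let $D(z)$ be the matrix that has the decided columns as they stand, and whose undecided column $j$ is

$$\sum_{a\in\{0,1\}}x_{(j,a)}\,z^{\mathbf 1[(j,a)\in S]}\,c_j^a.$$

For $o=(j,a)\notin S$, let $D_o(z)$ be $D(z)$ with column $j$ replaced by $c_j^a$. Writing $x^B=\prod_{o'\in B}x_{o'}$, we have

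$$\det D(z)=\sum_B\delta_B\,x^Bz^{|B\cap S|},\qquad\det D_o(z)=\sum_{B\ni o}\delta_B\,x^{B\setminus\{o\}}z^{|B\cap S|}.$$

By the Schwartz–Zippel lemma, with high probability $D(1)$ is nonsingular, $\det D$ has degree $\rho(S)$, and so does $\det D_o$ for every $o\notin S$ that is not redundant. For redundant $o$, the polynomial $\det D_o$ has smaller degree or is zero.

Put $y=z-1$, and expand the rational function

$$\frac{\det D_o(z)}{\det D(z)}=\big(D(z)^{-1}c_j^a\big)_j\tag{8}$$

as a Laurent series in $1/y$. Its constant term is zero exactly when $o$ is redundant.

We have $D(z)=D(1)(I+yT)$, where $T=D(1)^{-1}(D(1)-D(0))$. The space $\mathbf F_q^w$ is the direct sum of the $T$-invariant subspaces $\ker T^w$ and $\operatorname{im}T^w$. Let $\Pi$ be the projection onto the first along the second.

On $\ker T^w$, the inverse of $I+yT$ is the polynomial $\sum_{i<w}(-yT)^i$, whose constant term is the identity. On $\operatorname{im}T^w$, the map $T$ is invertible, and the inverse of $I+yT$ contains only negative powers of $y$. The constant term of (8) is therefore

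$$\big(\Pi\,D(1)^{-1}c_j^a\big)_j.$$

Repeated squaring gives $T^w$, and Theorem 2 gives $\Pi$. A constant number of further matrix products evaluates this expression for all options at once. □

## 5. THE CUT ALGORITHM

We now combine the last two sections and extract a minimum cut. The cut comes from the model graph on which Flow stops when its target is one unit too high.

> **Algorithm FlowAndCut**
>
> Input: graph $G$, terminals $s,t$.
>
> 1. Run Flow with $F=1,2,4,\dots$ until it reports $F^*<F$. Use binary search to find $F^*$ and a flow of that value.
> 2. Run Flow with $F=F^*+1$, and let $H$ be the model graph on which it stops.
> 3. Find an integral feasible flow of value $F^*$ in $H$. Let $S$ be the set of nodes reachable from $s'$ in its residual graph.
> 4. Output the flow from Step 1 and the cut $\pi^{-1}(S)\cap V$.

**THEOREM 5.** *Let $G$ be a connected undirected uncapacitated graph with maximum $st$-flow value $F^*$. With high probability,* FlowAndCut *outputs an integral maximum $st$-flow and a minimum $st$-cut, using polylogarithmic depth and work*

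$$\tilde O\big(\min\{m\,(F^*)^{\omega-1},\ m+n\,(F^*)^\omega\}\big).$$

PROOF. There are $O(\log m)$ runs of Flow, each with $F\le2F^*$. Theorems 3 and 4 give the stated bounds for these runs, and show that Step 1 is correct.

The run in Step 2 must stop, so its model graph has a cut with at most $F^*$ edges. By Lemma 2(a), it has no smaller cut. Hence the flow in Step 3 exists and is maximum, and $S$ is a cut with $F^*$ edges.

The preimage of $S$ has at most $F^*$ boundary edges. It therefore cuts neither bundle of $F^*+1$ parallel edges at $s'$ and $t'$, and it gives a minimum $st$-cut of $G$.

We compute $S$ by the separator method of [Coh96]. The *ports* of a set $A$ are its nodes incident to $\partial A$, together with $s'$ if $s'\in A$. Working upward, form a digraph on the at most $w(A)+1$ ports of the children of $A$. Its arcs are the residual arcs between children and the reachability relations inside each child. Its transitive closure gives reachability inside $A$, and repeated squaring finds it with $\tilde O(w(A)^\omega)$ work.

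At the root, this tells us which ports of its children are reachable from $s'$. For any other $A$, a port of a child is reachable from $s'$ exactly when it is reachable inside $A$ from a reachable port of $A$. Every non-isolated node is a port of its own singleton, so a downward pass finds $S$. The cost is within the bounds of Theorem 4. □

The flow and the cut certify each other, so a failed run can be detected and repeated.

**COROLLARY 1.** *In a connected undirected graph with positive integer capacities and maximum flow value $F^*$, a maximum flow and a minimum cut can be found with high probability using $\tilde O(mF^*+n(F^*)^\omega)$ work and polylogarithmic depth. Here the logarithms are of $mF^*$.*

PROOF. For a target $F$, replace an edge of capacity $u$ by $\min(u,F)$ parallel edges. This preserves the cuts of capacity less than $F$ and creates no new ones. Each run now has at most $2mF^*$ edges, and the proof of Theorem 5 applies. □

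The standard reduction from directed to undirected cuts (see [Mad11]) gives a bound for digraphs that are close to Eulerian.

**COROLLARY 2.** *Consider a weakly connected uncapacitated digraph with maximum $st$-flow value $F^*$. Let $a(v)$ be the out-degree of $v$ minus its in-degree, and let $\Delta=\frac12\sum_v|a(v)|$. A minimum directed $st$-cut can be found with high probability using $\tilde O(m(F^*+\Delta)^{\omega-1})$ work and polylogarithmic depth.*

PROOF. Forget the directions. Join $v$ to $t$ by $a(v)$ edges if $a(v)>0$, and to $s$ by $-a(v)$ edges if $a(v)<0$, omitting loops. This adds at most $2m$ edges.

Suppose an $st$-cut $S$ has $x$ outgoing and $y$ incoming arcs, so that $a(S)=x-y$. Its size in the new graph is

$$x+y+a(S)+\Delta=2x+\Delta.$$

The two graphs therefore have the same minimum cuts, and the new flow value is $2F^*+\Delta$. Apply Theorem 5. □

REMARK 2. *In a bounded-degree digraph, $F^*+\Delta=O(n)$. So replacing the exponent $\omega-1$ in Theorem 5 by $\omega-1-c$, for some $c>0$, would decide $st$-reachability in such digraphs with polylogarithmic depth and $\tilde O(n^{\omega-c})$ work. We know of no way to do this other than by multiplying matrices faster.*

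## 6. DISCUSSION AND CONCLUSION

The ratio $m/F$ governs the number of iterations in [LRS13]. Theorem 3 shows that a large ratio does little harm to exact computation. Approximate routing can handle the wide parts of the graph, and exactness is needed only on instances of width $\tilde O(F)$. We have made no attempt to reduce the logarithmic factors, which are large.

The reduction does not depend on how the narrow instances are solved. A solver with nearly linear work and depth $\tilde O(\sqrt\tau)$ for width $\tau$ would give exact undirected flows with nearly linear work and depth $\tilde O(\sqrt F)$. We do not know whether such a solver exists.

Two other questions remain. One is whether the reduction extends to vertex capacities, where Theorem 1 is not available. The other is whether it has an analogue for $(1-\epsilon)$-approximate flows with arbitrary capacities, giving depth well below $1/\epsilon$ with work $\tilde O(m)\cdot\mathrm{poly}(1/\epsilon)$. Our method does not give this, because its width follows $F$ even when $F$ is much larger than $1/\epsilon$.

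## 7. REFERENCES

[AKL+24] A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White, and P. Zhong. Parallel approximate maximum flows in near-linear work and polylogarithmic depth. In *SODA*, 2024.

[BGJV25] J. van den Brand, H. Gholizadeh, Y. Jiang, and T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. In *SPAA*, 2025.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[CKM+11] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

[Coh95] E. Cohen. Approximate max-flow on small depth networks. *SIAM Journal on Computing*, 24(3), 1995.

[Coh96] E. Cohen. Efficient parallel shortest-paths in digraphs with a separator decomposition. *Journal of Algorithms*, 21(2), 1996.

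[FLP+18] F. V. Fomin, D. Lokshtanov, M. Pilipczuk, S. Saurabh, and M. Wrochna. Fully polynomial-time parameterized computations for graphs and matrices of low treewidth. *ACM Transactions on Algorithms*, 14(3), 2018.

[FW56] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

[GP88] Z. Galil and V. Pan. Improved processor bounds for combinatorial problems in RNC. *Combinatorica*, 8, 1988.

[HJL+25] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, and S. Wang. Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456, 2025.

[HKNR98] T. Hagerup, J. Katajainen, N. Nishimura, and P. Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *Journal of Computer and System Sciences*, 57(3), 1998.

[KL02] D. R. Karger and M. S. Levine. Random sampling in residual graphs. In *STOC*, 2002.

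[KP91] E. Kaltofen and V. Pan. Processor efficient parallel solution of linear systems over an abstract field. In *SPAA*, 1991.

[KP26] A. Karczmarz and P. Pilarski. Strongly polynomial parallel maximum flow revisited. arXiv:2608.12171, 2026.

[KUW86] R. M. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in random NC. *Combinatorica*, 6, 1986.

[LRS13] Y. T. Lee, S. Rao, and N. Srivastava. A new approach to computing maximum flows using electrical flows. In *STOC*, 2013.

[Mad11] A. Mądry. *From Graphs to Matrices, and Back: New Techniques for Graph Algorithms*. PhD thesis, MIT, 2011.

[MOR13] D. Marx, B. O'Sullivan, and I. Razgon. Finding small separators in linear time via treewidth reduction. *ACM Transactions on Algorithms*, 9(4), 2013.

[MS06] M. Mucha and P. Sankowski. Maximum matchings in planar graphs via Gaussian elimination. *Algorithmica*, 45, 2006.

[MVV87] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

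[NL26] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, 2026.

[PR93] V. Pan and J. Reif. Fast and efficient parallel solution of sparse linear systems. *SIAM Journal on Computing*, 22(6), 1993.

[Räc02] H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

[RST14] H. Räcke, C. Shah, and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. In *SODA*, 2014.

[San08] P. Sankowski. Processor efficient parallel matching. *Theory of Computing Systems*, 42, 2008.

[She13] J. Sherman. Nearly maximum flows in nearly linear time. In *FOCS*, 2013.

[She17] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.
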